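# On Eulerian branching programs for the determinant, and on width over commutative rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a homogeneous algebraic branching program (ABP) in the entries of an $n\times n$ matrix *Eulerian* if the variables along each source-sink path form a collection of closed walks. The clow sequence ABP of Mahajan–Vinay and the recent gradient ABP of Ikenmeyer are Eulerian. We prove that every Eulerian ABP for the determinant has width $\Omega(n^2)$, has $\Omega(n^3)$ vertices, and has $\Omega(n^4)$ edges, over every nonzero commutative ring. Hence, within this class, both constructions are optimal up to a constant factor in all three measures.

More generally, for the degree $d$ coefficient of the characteristic polynomial, $3\le d\le n$, the optimal Eulerian width, size and number of edges are $\Theta(n^2)$, $\Theta(dn^2)$ and $\Theta(dn^3)$. For fixed $d$, the leading coefficients of Ikenmeyer's width and size are optimal in this class as well.

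Ikenmeyer also asked whether, for fixed degree, the width is at most linear in the determinantal complexity over every commutative ring. We answer this in the negative, with no restriction on the ABP. Over a suitable integral domain there are quadratic forms of determinantal complexity at most $n$ and width $\Omega(n^2)$. In degrees 2 and 3 the exponent 2 is optimal.

**Keywords:** determinant, characteristic polynomial, algebraic branching programs, clow sequences, Lovász local lemma, determinantal complexity

## 1 Introduction

Let $X_n=(x_{i,j})$ be the $n\times n$ matrix of variables over a nonzero commutative ring $R$. The degree $d$ coefficient of its characteristic polynomial is

$$\chi_{n,d}=\sum_{I\subseteq[n],\ |I|=d}\det([X_n]_{I,I}),\tag{1.1}$$

where $[n]=\{1,\dots,n\}$. In particular, $\chi_{n,n}=\det_n$. Ikenmeyer [Ike25, Thm. 6.1] computes $\chi_{n,d}$ by an ABP of width about $n^2/2$, which for $d=n$ has about $n^3/3$ vertices. He asks whether width $O(n)$ is possible [Ike25, Open Problem 6.9]. For $d=2$ the rank of the quadratic form rules this out, and the case of main interest is the determinant.

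**Algebraic branching programs.** We use the homogeneous model of [Ike25] throughout. An ABP is an acyclic digraph with vertices in layers $0,\dots,d$, a source $s$ in layer $0$, and a sink $t$ in layer $d$. Every edge either stays in its layer and carries a constant, or advances by one layer and carries a linear form. The ABP computes the sum, over all $s$-$t$-paths, of the products of the labels.

The *width* is the largest number of vertices in one of the layers $1,\dots,d-1$, and the *size* is the total number of vertices in these layers. We write $w(f)$ for the smallest width of an ABP for $f$. We discard edges with label $0$ and everything that lies on no $s$-$t$-path.

**Motivation: Closed walks.** The variable $x_{i,j}$ belongs to the pair $(i,j)$ in the complete digraph $K_n$ with loops. To keep $K_n$ apart from the ABP, we say that it has *points* and *arcs*. The *boundary* of a multiset $F$ of arcs, or of the corresponding monomial, is

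$$\operatorname{bd}(F)=\sum_{(i,j)\in F}(\varepsilon_j-\varepsilon_i)\in\mathbb Z^n,\tag{1.2}$$

where $\varepsilon_1,\dots,\varepsilon_n$ is the standard basis. It vanishes if and only if $F$ decomposes into closed walks.

A *reading* of a path in an ABP is a monomial obtained by picking one variable from the label of each non-constant edge. We call an ABP **Eulerian** if all readings of all $s$-$t$-paths have boundary $0$. In that case all readings of all paths from $s$ to a vertex $v$ have the same boundary $\operatorname{bd}(v)$, as one sees by appending a fixed path from $v$ to $t$. So the condition says that the ABP respects the symmetry of $\chi_{n,d}$ under conjugation by diagonal matrices.

An Eulerian ABP may repeat variables, use arbitrary coefficients, and exploit arbitrary cancellations. The clow sequences of [MV97] are sequences of closed walks. So are the objects by which [MV99] explains the algorithms of Samuelson–Berkowitz, Chistov and Csanky. The ABP of [Ike25] avoids clow sequences, but it too is Eulerian, see §2. It is therefore natural to ask how much can be gained by any other way of enumerating closed walks.

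**Motivation: Width and determinantal complexity.** Let $\mathsf{dc}(f)$ be the smallest size of a matrix with affine linear entries and determinant $f$. For a form $f$ of degree $d$ over a field we have

$$w(f)\in O(d^4\,\mathsf{dc}(f)),\tag{1.3}$$

see [CKV24] and [Ike25, Prop. 7.5]. Open Problem 7.6 in [Ike25] asks for a function $\xi$ such that $w(f)\le\xi(d)\,\mathsf{dc}(f)$ holds over all commutative rings.

**Main results: Only a constant factor can be gained.** Our first main result is that for $3\le d\le n$ the optimal values for Eulerian ABPs are as follows (Corollary 2.3).

| | width | size | edges |
|---|---|---|---|
| $\chi_{n,d}$ | $\Theta(n^2)$ | $\Theta(dn^2)$ | $\Theta(dn^3)$ |
| $\det_n$ | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^4)$ |

In particular, no Eulerian ABP for the determinant has width $O(n)$. For unrestricted ABPs this question stays open, but Corollary 2.5 shows how far from Eulerian such an ABP would have to be.

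All these lower bounds come from one combinatorial theorem. A *snapshot* is a pair $\sigma=(\alpha,e)$ of a vector $\alpha\in\mathbb Z^n$ and an arc $e$. It records the boundary of what has been read so far and the variable that is read next. Its *support* $D(\sigma)$ consists of the points $i$ with $\alpha_i\neq0$ together with the ends of $e$. The snapshot is *proper* if $e$ is not a loop, $\alpha\ne0$, and $|D(\sigma)|\ge3$.

A *partial cycle cover* is the set of arcs of a family of point-disjoint cycles, and it is a *cycle cover* if it uses all points. A partial cycle cover $q$ *fits* $(\alpha,e)$ *at time* $k$ if $e\in q$ and some $F\subseteq q\setminus\{e\}$ has $|F|=k$ and $\operatorname{bd}(F)=\alpha$. Put $c=1/40000$; we have not optimized this constant.

> **(Thm. 5.1)** Let $1\le k\le n-2$. If every cycle cover of $K_n$ fits a member of a set $\mathcal S$ at time $k$, then $\mathcal S$ contains at least $c\min(k,n-k)\,n^2$ proper snapshots.

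Hamiltonian cycles alone cannot prove this. Each of them contains a path of length $k$ that starts at the point $1$, so the $n-1$ boundaries $\varepsilon_i-\varepsilon_1$ serve them all. We use two cycles. The points that occur in many snapshots are hidden in a cycle with fewer than $k$ arcs. Any $k$ arcs must then leave a nonzero boundary on the other cycle, and that cycle is chosen with the local lemma.

Our second main result, Theorem 6.1, is that the function $\xi$ does not exist, even if it may depend on the ring and the ring is an integral domain.

## 2 Corollaries

This section derives the lower bounds from Theorem 5.1. Unless stated otherwise, $3\le d\le n$, $1\le k\le d-2$, and $\kappa=\min(k,d-k)$.

**2.1 Corollary** (Partial cycle covers).

(a) *If every partial cycle cover with $d$ arcs fits a member of $\mathcal S$ at time $k$, then $\mathcal S$ contains at least $c\kappa n^3/d$ proper snapshots.*

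(b) *Let $\mathcal A\subseteq\mathbb Z^n$. If every partial cycle cover with $d$ arcs contains $k$ arcs whose boundary lies in $\mathcal A$, then $|\mathcal A|\ge c\kappa n^2/d$.*

*Proof.* (a) A partial cycle cover with point set $I$ only fits snapshots with support in $I$. So by Theorem 5.1, every $d$-set $I$ contains the supports of at least $c\kappa d^2$ proper members of $\mathcal S$. A support has at least three points, so it lies in a uniformly random $d$-set with probability at most $(d/n)^3$. Averaging over $I$ gives the claim.

(b) We may assume that all members of $\mathcal A$ have coordinate sum $0$. For each nonzero $\alpha\in\mathcal A$ fix a point $i$ with $\alpha_i>0$, and put the $n$ snapshots $(\alpha,(i,j))$, $j\in[n]$, into $\mathcal S$. Also put all snapshots $(0,e)$ into $\mathcal S$.

If $F\subseteq q$ has boundary $\alpha\neq0$, then $F$ contains the arc of $q$ that enters $i$ but not the one that leaves $i$. If $\operatorname{bd}(F)=0$, then any arc of $q\setminus F$ gives a snapshot that $q$ fits. Hence (a) applies, and $\mathcal S$ has at most $n|\mathcal A|$ proper members. ∎

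**2.2 Corollary** (Single layers). *An Eulerian ABP for $\chi_{n,d}$ has at least $c\kappa n^2/d$ vertices in layer $k$, and at least $c\kappa n^3/d$ edges from layer $k$ to layer $k+1$.*

*Proof.* Let $\mathcal A=\{\operatorname{bd}(v)\mid v\text{ in layer }k\}$. Let $\mathcal S$ consist of all $(\operatorname{bd}(v),e)$ such that $x_e$ occurs on an edge from $v$ in layer $k$ to layer $k+1$.

Let $q$ be a partial cycle cover with $d$ arcs. Its monomial has coefficient $\pm1$ in $\chi_{n,d}$, so it is a reading of some $s$-$t$-path. Suppose that this path leaves layer $k$ at $v$. The first $k$ variables of the reading form a set $F\subseteq q$ with $\operatorname{bd}(F)=\operatorname{bd}(v)$, and the next variable belongs to an arc of $q\setminus F$. So $\mathcal A$ and $\mathcal S$ satisfy the hypotheses of Corollary 2.1.

Each vertex contributes one element to $\mathcal A$. Each edge $(v,v')$ contributes at most one proper snapshot to $\mathcal S$, because an arc $e$ that is not a loop is determined by $\operatorname{bd}(\{e\})=\operatorname{bd}(v')-\operatorname{bd}(v)$. ∎

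**2.3 Corollary** (Tight bounds). *Every Eulerian ABP for $\chi_{n,d}$ has width at least $cn^2/3$, size at least $cdn^2/9$, and at least $cdn^3/9$ edges. One Eulerian ABP attains all three bounds up to a constant factor.*

*Proof.* For the width take $k=\lfloor d/2\rfloor$ in Corollary 2.2. For the other two bounds use $\sum_{k=1}^{d-2}\min(k,d-k)=\lfloor d^2/4\rfloor-1\ge d^2/9$.

The upper bound is the ABP of [Ike25, Thm. 6.1]. Its vertices in layer $k$ compute polynomials $[r_{i,k}]_a$ for $k<i\le n$ and $a\le i$, via

$$[r_{i,k}]_a=-\sum_{b\le i}[r_{i,k-1}]_b\,x_{b,a}\quad(a<i),\qquad [r_{i,k}]_i=\sum_{j=k}^{i-1}\sum_{b\le j}[r_{j,k-1}]_b\,x_{b,j}.\tag{2.4}$$

The first layer computes $[r_{i,1}]_a=-x_{i,a}$ for $a<i$ and $[r_{i,1}]_i=x_{1,1}+\dots+x_{i-1,i-1}$. The sink computes $\chi_{n,d}=\sum_{j=d}^n\sum_{b\le j}[r_{j,d-1}]_b\,x_{b,j}$.

By induction, every reading of a path to $[r_{i,k}]_a$ has boundary $\varepsilon_a-\varepsilon_i$, so this ABP is Eulerian. Layer $k$ has $\binom{n+1}2-\binom{k+1}2$ vertices, and each has at most $2n$ outgoing edges. ∎

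**2.5 Corollary** (Arbitrary ABPs). *Take any ABP for $\chi_{n,d}$, Eulerian or not. Suppose that at each vertex in layer $k$, the monomials of the polynomial computed there have at most $r$ different boundaries. Then layer $k$ has at least $c\kappa n^2/(dr)$ vertices.*

*Proof.* The polynomial $\chi_{n,d}$ lies in the ideal generated by the polynomials computed in layer $k$. So each of its monomials is divisible by a monomial of one of them. Apply Corollary 2.1(b) to the set of boundaries of these monomials. ∎

Thus an ABP of width $O(n)$ for $\det_n$ would need a vertex that mixes $\Omega(n)$ different boundaries.

## 3 Related work

**Upper bounds.** The division-free computation of $\chi_{n,d}$ goes back to [Sam42, Ber84, Chi85], and the clow sequence ABP is from [MV97]. Ikenmeyer and Landsberg [IL17, Prop. 3.2] count $(n^3-n)/3+2$ vertices in a pruned version of it. Its vertices are triples of a head $h$, a current point $u$, and a layer, and have boundary $\varepsilon_u-\varepsilon_h$.

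General circuits are much smaller than our bound of $\Omega(n^4)$ edges. Villard [Vil26] computes the characteristic polynomial with $O(n^\omega)$ ring operations, if the matrix multiplication exponent $\omega$ exceeds 2.

**Lower bounds for unrestricted ABPs.** Kumar [Kum19] proved a quadratic lower bound for homogeneous ABPs by bounding each layer separately, and [GGIL22] refined this method. We also work layer by layer. These arguments need a singular locus of large codimension, and for the determinant the codimension is 4. The recent quadratic bound for power sums [KV26] and cubic bound for the permanent [OAI26] are bounds on determinantal complexity, which for $\det_n$ equals $n$.

The closest result for the determinant is due to Chen and Zhao [CZ26]. They prove that for prime $n$ the strength of $\det_n$ is $n$. It follows that every inner layer has at least $n$ vertices. We know of no earlier superlinear bound on the width, or superquadratic bound on the size, for a class of ABPs that contains those of [MV97, Ike25].

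**Restricted models.** Exponential lower bounds for the determinant hold in the noncommutative setting [Nis91], for regular determinantal representations that respect left multiplication by $\mathrm{SL}_n$ [LR17], and for circuits that respect independent even permutations of rows and columns [DW22]. These models exclude the efficient algorithms. Our restriction is also a symmetry condition in the spirit of [LR17], but it admits them.

**Techniques.** For boundaries of the form $\varepsilon_j-\varepsilon_i$, choosing the long cycle is a graph packing problem of the kind studied in [SS78]. The idea of solving packing problems with the local lemma for random injections is from [LS07]. The threshold $1/2$ for directed cycles in §7 is classical, see [HT76]. In §6 we use the standard facts that nilpotents can isolate a homogeneous component and that generic determinantal rings are domains [HE71].

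## 4 Preliminaries

Let $W$ be a set of $m$ points, and let $\pi:W\to\mathbb Z/m$ be a uniformly random bijection. We call the elements of $\mathbb Z/m$ *positions*. The arcs $(i,j)$ with $\pi(j)=\pi(i)+1$ form a uniformly random Hamiltonian cycle $C_\pi$ on $W$.

A *placement* is an injective map $\varphi$ from a subset of $W$ to $\mathbb Z/m$. We write $|\varphi|$ for the size of its domain and $P(\varphi)$ for the probability that $\pi$ extends $\varphi$. Two distinct placements *touch* if their domains or their images intersect. The following is the lopsided local lemma [ES91], combined with [LS07, Thm. 1].

**4.1 Theorem** (Local lemma for bijections). *Let $\Phi$ be a set of placements. Suppose that numbers $p_\varphi\in[0,1)$ satisfy*

$$P(\varphi)\le p_\varphi\prod_{\psi\in\Phi\text{ touching }\varphi}(1-p_\psi)\qquad\text{for all }\varphi\in\Phi.$$

*Then some bijection $W\to\mathbb Z/m$ extends no member of $\Phi$.*

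A nonempty proper subset of a cycle consists of $p\ge1$ maximal paths. Its boundary is $-1$ at their first points, $+1$ at their last points, and $0$ elsewhere. Hence a subset of a given cycle is determined by its boundary, except that the empty set and the whole cycle both have boundary $0$.

**4.2 Lemma.** *Let $1\le j\le m-1$, and let $\alpha\in\mathbb Z^W$ have $r$ nonzero coordinates. The probability that $C_\pi$ contains a set of $j$ arcs with boundary $\alpha$ is at most $4\cdot2^{-r/2}/(m-1)$.*

*Proof.* The probability is $0$ unless $r=2p\geq2$ and $\alpha$ has $p$ entries $+1$ and $p$ entries $-1$. The number of $j$-subsets of an $m$-cycle that consist of $p$ maximal paths is

$$\frac mp\binom{j-1}{p-1}\binom{m-j-1}{p-1}\le\frac mp\binom{m-2}{2p-2}.$$

To see this, choose the start of a marked path, the lengths of the paths and the lengths of the gaps, and then forget the mark. The inequality follows from Vandermonde's identity.

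Each such subset has boundary $\alpha$ for exactly $p!^2$ of the $m!/(m-2p)!$ placements of the support of $\alpha$. So the probability is at most

$$\frac mp\binom{m-2}{2p-2}\frac{p!^2\,(m-2p)!}{m!}=\frac1{m-1}\cdot\frac{p!\,(p-1)!}{(2p-2)!}.$$

The last factor is the reciprocal of the $(p-1)$-st Catalan number, and that number is at least $2^{p-2}$. ∎

## 5 The snapshot theorem

**5.1 Theorem.** *Let $1\le k\le n-2$ and $\kappa=\min(k,n-k)$. If every cycle cover of $K_n$ fits a member of a set $\mathcal S$ at time $k$, then $\mathcal S$ contains at least $\kappa n^2/40000$ proper snapshots.*

In this section, "fits" always means "fits at time $k$".

### 5.I Test covers

A *short cycle* $q_0$ is either empty or a cycle whose point set $U$ satisfies $2\le|U|\le\kappa-2$. In the empty case we put $U=\emptyset$. Let $W=[n]\setminus U$ and $m=|W|$. In both cases

$$|U|\le k-1,\qquad k\le m-2,\qquad\text{and}\quad m-2\ge n/2\ \text{ if }n\ge4.\tag{5.2}$$

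A *test cover* is the union $q=q_0\cup q_1$ of a short cycle and a Hamiltonian cycle $q_1$ on $W$.

**5.3 Lemma.** *Suppose that a test cover fits $\sigma=(\alpha,e)$ by means of the set $F$, and let $F_1=F\cap q_1$. Then $1\le|F_1|\le m-2$, the restriction $\alpha|_W$ is nonzero, and $\sigma$ is proper.*

*Proof.* The bounds on $|F_1|$ follow from (5.2). They imply $\alpha|_W=\operatorname{bd}(F_1)\ne0$. A test cover has no loops, so $e$ is not a loop.

If $|D(\sigma)|\le2$, then $F_1$ is a single path and $e\in q_1$ joins its two ends. This forces $F_1=\{e\}$ or $F_1\cup\{e\}=q_1$. The first case contradicts $e\notin F$, and the second contradicts $|F_1|\le m-2$. ∎

So the snapshots that are not proper can be discarded. It remains to show that for every set $\mathcal S$ with $|\mathcal S|<\kappa n^2/40000$, some test cover fits no member of $\mathcal S$. This is clear if $\mathcal S$ is empty. Otherwise $n^3/2\ge\kappa n^2>40000$, so we may assume $n\ge40$.

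### 5.II The short cycle

Given a short cycle $q_0$, define for $\sigma=(\alpha,e)\in\mathcal S$

$$\rho(\sigma)=|D(\sigma)\setminus U|,\qquad\theta(\sigma)=2^{-\rho(\sigma)/4}\cdot\begin{cases}8/n&\text{if }e\in q_0,\\64/n^2&\text{otherwise.}\end{cases}$$

The *load* of a point $u\notin U$ is the sum of $\theta(\sigma)$ over all $\sigma\in\mathcal S$ with $u\in D(\sigma)$. The point is *heavy* if its load exceeds $1/13$. We use the same definitions for the intermediate cycles in the next proof.

**5.4 Lemma.** *There is a short cycle for which no point is heavy.*

*Proof.* We absorb heavy points into $q_0$ one at a time. Each arc of $q_0$ increases the weight of the snapshots that contain it, so we connect the heavy points by rarely used arcs. Let $\mu(e)$ be the number of members of $\mathcal S$ with arc $e$, and put $\mu^+(i)=\sum_j\mu(i,j)$ and $\mu^-(j)=\sum_i\mu(i,j)$.

Let $T=\lceil\kappa/5\rceil$, and start with $q_0$ empty. We perform rounds $i=1,2,\dots$ until no point is heavy or $T$ rounds are complete.

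In round $i$ choose a heavy point $u_i$. In round 1 also choose a point $o\ne u_1$ with $\mu^-(o)\le|\mathcal S|/(n-1)$, and put $z_0=o$. Then choose two further unused points $y_i$ and $z_i$. Remove the arc $(z_{i-1},o)$ from $q_0$ if $i>1$, and insert

$$z_{i-1}\to y_i\to u_i\to z_i\to o.$$

After round $i$, the cycle $q_0$ has $3i+1$ points. When $y_i$ or $z_i$ is chosen, at most $3T\le 3n/10+3\le n/2$ points are excluded. By averaging we can therefore ensure that

$$\mu(z_{i-1},y_i)+\mu(y_i,u_i)\le\tfrac2n\big(\mu^+(z_{i-1})+\mu^-(u_i)\big),$$

$$\mu(u_i,z_i)+\mu(z_i,o)\le\tfrac2n\big(\mu^+(u_i)+\mu^-(o)\big).$$

Call a member of $\mathcal S$ *active* if its arc belongs to $q_0$ at some stage. The points $z_0,u_1,z_1,u_2,\dots$ are distinct. Hence each of the three sums

$$\sum_i\big(\mu^+(z_{i-1})+\mu^+(u_i)\big),\qquad\sum_i\mu^-(u_i),\qquad\sum_i\mu^-(o)$$

is at most $|\mathcal S|$. It follows that at most $6|\mathcal S|/n$ snapshots are active.

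Suppose that all $T$ rounds take place. We add up the loads that the points $u_i$ had when they were chosen. A snapshot $\sigma$ contributes in round $i$ only if $u_i\in D(\sigma)$. In that case $\rho(\sigma)\ge1$ before the round, and $\rho(\sigma)$ decreases during the round. So the contributions of $\sigma$ involve pairwise distinct values of $\rho(\sigma)$. Since $\sum_{\rho\ge1}2^{-\rho/4}<5.3$, we obtain

$$\frac\kappa{65}\le\frac T{13}<5.3\left(\frac8n\cdot\frac{6|\mathcal S|}n+\frac{64}{n^2}\,|\mathcal S|\right)<\frac{600\,|\mathcal S|}{n^2}<\frac{3\kappa}{200}.$$

This is a contradiction, because $1/65>3/200$.

So the process ends with no heavy point after $i<\kappa/5$ rounds. If $i=0$, then $q_0$ is empty. Otherwise it has $3i+1\le5i-1\le\kappa-2$ points. ∎

### 5.III The long cycle

Fix $q_0$ as in Lemma 5.4. For a random bijection $\pi:W\to\mathbb Z/m$, consider the test cover $q_\pi=q_0\cup C_\pi$.

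**5.5 Lemma.** *Let $\sigma=(\alpha,e)\in\mathcal S$. Whether $q_\pi$ fits $\sigma$ depends only on the restriction of $\pi$ to $D(\sigma)\setminus U$. The probability that it does is at most $2^{-\rho(\sigma)/4}\,\theta(\sigma)$.*

*Proof.* Write a witness as $F=F_0\cup F_1$ with $F_0\subseteq q_0$ and $F_1\subseteq C_\pi$. The options for $F_0$ do not depend on $\pi$. By Lemma 5.3, $F_1$ has the nonzero boundary $\alpha|_W$. So the positions of the support of $\alpha|_W$ determine whether such an $F_1$ exists and which positions it occupies. The positions of the ends of $e$ then determine whether $e\in C_\pi\setminus F_1$. This proves the first claim.

Since $\operatorname{bd}(F_0)=\alpha|_U$, there are at most two options for $F_0$. Hence there are at most two options for $j=|F_1|=k-|F_0|$, and $1\le j\le m-2$. Let $\rho=\rho(\sigma)$.

*Case 1: $e\in q_0$.* Then $F_0\ne q_0$, so there is at most one option for $j$. The vector $\alpha|_W$ has $\rho$ nonzero coordinates. By Lemma 4.2 and (5.2), the probability is at most

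$$\frac{4\cdot2^{-\rho/2}}{m-1}\le\frac{8\cdot2^{-\rho/2}}n.$$

*Case 2: $e\notin q_0$.* The probability is $0$ unless $e$ joins two distinct points of $W$, and then $e\in C_\pi$ has probability $1/(m-1)$. Condition on this event and contract $e$. The result is a uniformly random Hamiltonian cycle on $m-1$ points.

Since $e\notin F_1$, the set $F_1$ becomes a set of $j\le m-2$ arcs of this cycle. Its boundary arises from $\alpha|_W$ by adding the two coordinates at the ends of $e$, so it has at least $\rho-2$ nonzero coordinates. By Lemma 4.2 and (5.2), the probability is at most

$$2\cdot\frac1{m-1}\cdot\frac{4\cdot2^{-(\rho-2)/2}}{m-2}\le\frac{64\cdot2^{-\rho/2}}{n^2}.\qquad∎$$

*Proof of Theorem 5.1.* For $\sigma\in\mathcal S$, let $\Phi_\sigma$ be the set of placements with domain $D(\sigma)\setminus U$ that make $q_\pi$ fit $\sigma$. Let $\Phi=\bigcup_\sigma\Phi_\sigma$. By Lemma 5.3, all members of $\Phi$ have a nonempty domain. Put $p_\varphi=2^{|\varphi|/4}P(\varphi)$.

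Lemma 5.5 gives $\sum_{\varphi\in\Phi_\sigma}p_\varphi\le\theta(\sigma)$. No point is heavy, so for each $u\in W$ the sum of $p_\varphi$ over the $\varphi\in\Phi$ with $u$ in their domain is at most $1/13$. In particular, every $p_\varphi$ is less than $1$.

Rotating $\mathbb Z/m$ preserves $\Phi$ and the numbers $p_\varphi$. Hence the sum of $p_\varphi$ over the $\varphi\in\Phi$ with a given position in their image is the same for all positions. It therefore equals $\frac1m\sum_\varphi|\varphi|\,p_\varphi$. This is the average of the corresponding sums for the points, so it is also at most $1/13$.

A placement $\varphi$ involves $|\varphi|$ points and $|\varphi|$ positions. For each of them, the product of the factors $1-p_\psi$ over all $\psi\in\Phi$ that involve it is at least $12/13$. Since $(12/13)^2>2^{-1/4}$, we get

$$p_\varphi\prod_{\psi\text{ touching }\varphi}(1-p_\psi)\ \ge\ p_\varphi\left(\tfrac{12}{13}\right)^{2|\varphi|}\ \ge\ p_\varphi\,2^{-|\varphi|/4}\ =\ P(\varphi).$$

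By Theorem 4.1, some $\pi$ extends no member of $\Phi$. The test cover $q_\pi$ then fits no member of $\mathcal S$. ∎

The proof does not determine the constant for the determinant.

**5.6 Open Problem.** *Does every Eulerian ABP for $\det_n$ have size at least $(\frac13-o(1))\,n^3$?*

## 6 Width over commutative rings

In this section ABPs are unrestricted, and $z$ is an additional variable. By [Ike25, Prop. 7.1], constant edges can be removed without increasing the width.

**6.1 Theorem.** *For every field $K$ there are an integral domain $S\supseteq K$ and quadratic forms $f_n$ over $S$, $n\ge3$, such that for all $d\ge2$*

$$\mathsf{dc}(z^{d-2}f_n)\le n+d-2\qquad\text{and}\qquad w(z^{d-2}f_n)\ge\frac{n(n-1)}{6(d-1)}.$$

*Over the fraction field of $S$, each $f_n$ has width at most $2$.*

The obstruction is already visible in a small ring. Let $R_n=K[a,b]/(a^{n-1},b^3)$ and $\eta=a^{n-2}b^2$. Then $\eta\neq0$ and $a\eta=b\eta=0$. Over $R_n$ the form

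$$g_n=\det(aI_n+bX_n)=\sum_{j=0}^na^{n-j}b^j\chi_{n,j}=\eta\,\chi_{n,2}$$

is homogeneous of degree 2.

**6.2 Lemma.** *If $g_n$ is a sum of $r$ products of two linear forms over $R_n$, then $r\ge n(n-1)/6$.*

*Proof.* Let $N=n(n-1)$, and let $H$ be the matrix of second partial derivatives of $g_n$ with respect to the $N$ off-diagonal variables. Since $\chi_{n,2}=\sum_{i<j}(x_{i,i}x_{j,j}-x_{i,j}x_{j,i})$, the matrix $H$ is $-\eta$ times a permutation matrix. Its image is $\eta R_n^N\cong K^N$. The element $a$ acts on this image as zero, so as a $K[a]$-module it needs $N$ generators.

A product of two linear forms with coefficient vectors $u$ and $v$ contributes $uv^{\mathsf T}+vu^{\mathsf T}$ to $H$. So $H$ factors through $R_n^{2r}$, and its image is a quotient of a submodule of $R_n^{2r}$.

As a $K[a]$-module, $R_n$ is generated by $1,b,b^2$, so $R_n^{2r}$ is generated by $6r$ elements. Over a principal ideal domain, passing to submodules and quotients does not increase the number of generators. Hence $N\le6r$. ∎

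*Proof of Theorem 6.1.* For each $n\ge3$ take two $n\times n$ matrices $A_n$ and $B_n$ of new indeterminates. Let $S$ be the polynomial ring over $K$ in all their entries, modulo the minors of size $n-1$ of each $A_n$ and the minors of size $3$ of each $B_n$.

Adjoining a generic matrix to a Noetherian domain and dividing by its minors of a fixed size gives a domain again [HE71], [BV88, Thm. 2.11]. The old ring embeds into the new one, because sending the new variables to zero is a retraction. So $S$ is an increasing union of domains, and hence a domain.

Define $f_n=\det(A_n+B_nX_n)$. Its part of degree $j$ in $X_n$ is a signed sum of products of a minor of $A_n$ of size $n-j$ and a minor of $B_nX_n$ of size $j$. The first factor vanishes for $j\le1$. The second vanishes for $j\ge3$, by the Cauchy–Binet formula. So $f_n$ is a quadratic form. Appending $d-2$ diagonal entries $z$ proves the bound on $\mathsf{dc}$.

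Now take an ABP of width $w$ without constant edges for $z^{d-2}f_n$, and set $z=1$. Every term of degree 2 reads its first variable on an edge that enters one of the at most $(d-1)w$ inner vertices. Grouping the terms by this vertex writes $f_n$ as a sum of at most $(d-1)w$ products of two linear forms over $S$.

There is a homomorphism $S\to R_n$ that sends $A_n$ to $aI_n$, sends $B_n$ to $bI_n$, and sends all other indeterminates to $0$. It is well defined because $a^{n-1}=b^3=0$, and it maps $f_n$ to $g_n$. Lemma 6.2 gives $(d-1)w\ge n(n-1)/6$.

Finally, over the fraction field $A_n$ has rank at most $n-2$. After row and column operations it is diagonal, with two zeros in the first two places. Then $f_n$, being the quadratic part of the determinant, is a constant times a $2\times2$ determinant of linear forms. Its width is at most 2. ∎

Letting $n$ grow shows that no value $\xi(d)$ works for any $d\ge2$, which settles [Ike25, Open Problem 7.6]. In small degrees the gap cannot be larger.

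**6.3 Proposition.** *Over every commutative ring, a form $f$ of degree $2$ or $3$ satisfies $w(f)\le\mathsf{dc}(f)^2$.*

*Proof.* Write $f=\det(M_0+M_1)$, where $M_0$ is constant and $M_1$ has $\mathsf{dc}(f)^2$ linear entries $y_e$. Then $f$ is a form of the same degree in the $y_e$. So $f=\sum_ey_e\ell_e$ or $f=\sum_{e,e'}y_e\ell_{e,e'}y_{e'}$ for suitable linear forms $\ell_e$ or $\ell_{e,e'}$. Both expressions are ABPs of the stated width. ∎

In every degree we have $w(f)\in O(\mathsf{dc}(f)^3)$, by substituting into a cubic-size ABP for the determinant and homogenizing [Ike25, Prop. 7.3].

**6.4 Open Problem.** *For fixed $d\ge4$, which exponent between $2$ and $3$ is optimal?*

## 7 Appendix: The leading coefficient for fixed degree

For fixed $d$, the ABP (2.4) has $(\frac12+o(1))n^2$ vertices in each inner layer. Among Eulerian ABPs this cannot be improved.

**7.1 Proposition.** *Fix $d\ge2$ and $1\le k\le d-1$. As $n\to\infty$, every Eulerian ABP for $\chi_{n,d}$ has at least $(\frac12-o(1))n^2$ vertices in layer $k$.*

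*Proof.* Let $\mathcal A$ be the set of boundaries of the vertices in layer $k$. As in Corollary 2.2, every cycle of length $d$ contains $k$ arcs with boundary in $\mathcal A$. Suppose that $|\mathcal A|\le(\frac12-\delta)n^2$ for a fixed $\delta>0$ and a large $n$. Implied constants may depend on $d$ and $\delta$.

Let $H$ be the digraph of all arcs $(i,j)$ with $i\ne j$ and $\varepsilon_j-\varepsilon_i\notin\mathcal A$. It has at least $(\frac12+\delta)n^2-n$ arcs. As long as possible, delete a point whose in-degree plus out-degree is less than $(1+\delta)n'$, where $n'$ is the current number of points. This removes at most $(1+\delta)\binom{n+1}2$ arcs, so at the end $n'\in\Omega(n)$.

Write $N^+$ and $N^-$ for the out- and in-neighbourhoods in the remaining digraph. For all remaining points $u,v$ the degree condition gives

$$|N^+(u)\cap N^-(v)|+|N^+(v)\cap N^-(u)|\ge2\delta n'.$$

Taking $u=v$ shows that each point is joined in both directions to at least $\delta n'$ points. So for fixed $\ell\ge2$ there are $\Omega(n^{\ell-1})$ paths on $\ell-1$ points that can be traversed in both directions. Apply the inequality to the ends of such a path. In one of its two directions, it closes up to a cycle of length $\ell$ in $\Omega(n)$ ways. Hence $H$ contains $\Omega(n^\ell)$ cycles of length $\ell$, even after a bounded number of points is forbidden.

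The map $i\mapsto i+k$ on $\mathbb Z/d$ consists of cycles of length $d/\gcd(k,d)\ge2$. So there are $\Omega(n^d)$ injections $\varphi:\mathbb Z/d\to[n]$ with $(\varphi(i),\varphi(i+k))\in H$ for all $i$.

For each such $\varphi$, the cycle $\varphi(0)\to\dots\to\varphi(d-1)\to\varphi(0)$ contains no path of length $k$ with boundary in $\mathcal A$. Its $k$ arcs with boundary in $\mathcal A$ must therefore form at least two maximal paths. So the image of $\varphi$ contains the support of some $\alpha\in\mathcal A$ with at least four nonzero coordinates. Each such $\alpha$ accounts for $O(n^{d-4})$ injections, which gives only $O(n^{d-2})$ in total. This is a contradiction. ∎
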